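\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Spanning trees, winning margins, and the convexity parameter of discrete choice prox-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller, Nesterov and Shikhman showed that an additive random utility model induces a prox-function on the simplex with convexity parameter $1/(4\sum_{i<j}g_{ij})$, where $g_{ij}$ is the peak density of the difference of two utility shocks. We prove that the sum over all pairs can be replaced by the sum over a maximum spanning tree. This holds under the concavity condition of Caplin and Nalebuff, hence for all log-concave shock vectors, and the new constant is attained for every number of alternatives. We also determine the best convexity parameter of each such model within a factor of two, by the least median gap between the best and the second best utility. For IID shocks no concavity is needed: we find the sharp worst-case constant, and the order of the parameter for each distribution.
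\end{abstract}

\section{Introduction}

The efficiency of mirror descent and dual averaging depends on the curvature of the prox-function they use. On the simplex $\Delta\subset\R^n$ this curvature is measured as follows.

\begin{definition}[Modulus]
A number $b\ge0$ is a convexity parameter of $d:\Delta\to\R$ if
\[
d(\alpha p+(1-\alpha)q)\le\alpha d(p)+(1-\alpha)d(q)-\frac b2\,\alpha(1-\alpha)\|p-q\|_1^2
\]
whenever $p,q\in\Delta$ and $\alpha\in[0,1]$. The largest such number is the modulus of $d$.
\end{definition}

M\"uller, Nesterov and Shikhman \cite{mns} proposed to take for $d$ the convex conjugate $E^*$ of the surplus function $E(u)=\E\max_i(u_i+\epsilon_i)$ of a discrete choice model. The prox-step then returns choice probabilities. Let $\beta$ be the modulus of $E^*$, and let $g_{ij}$ be the peak density of $\epsilon_i-\epsilon_j$. Their general result on strong convexity \cite[Theorem 2]{mns} is
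\begin{equation}\label{eq:old}
\beta\ge\frac1{4\sum_{i<j}g_{ij}}.
\end{equation}
To our knowledge, better estimates are available only for particular families, such as extreme value models, independent shocks, or Gaussian shocks with restricted covariances; see Remark \ref{rem:lit}.

We improve (\ref{eq:old}) in three ways. The first two allow arbitrary dependence, and require that the reciprocals of the choice probabilities be convex. This condition goes back to Caplin and Nalebuff \cite{cn}. It holds for all log-concave shock vectors, in particular for every probit model, and also for multivariate Student shocks and the nested logit.
\begin{itemize}
\item[(a)] Only $n-1$ of the $n(n-1)/2$ terms in (\ref{eq:old}) are needed:
\[
\beta\ge\frac1{4T(g)},\qquad T(g)=\max_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}g_{ij},
\]
where $\mathcal T$ runs over the spanning trees on $\{1,\dots,n\}$. If the $g_{ij}$ are equal, this gains the factor $n/2$. Equality occurs for every $n$ (Section \ref{sec:tree}).

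\item[(b)] Let $m$ be the infimum, over $u$, of the median gap between the two largest of the utilities $u_i+\epsilon_i$. Then, for each individual model,
\[
\frac m2\le\beta\le2m.
\]
For log-concave shocks we also obtain a convex program whose value is $\beta$ up to a factor $O(\ln n)$ (Section \ref{sec:margin}).

\item[(c)] For IID shocks with a density bounded by $\bar f$, the estimate $1/\beta\le2n(n-1)\bar f$ of \cite[Corollary 3]{mns} improves to the sharp bound $1/\beta\le4\lfloor n^2/4\rfloor\bar f/(n-1)$. For each square integrable density we express $\beta$, up to universal constants, by a tail integral (Section \ref{sec:iid}).
\end{itemize}
Both (a) and (b) fail if the concavity condition is dropped (Example \ref{ex:spike}). Section \ref{sec:app} draws the consequences for the consumption cycle of \cite{mns}.

\medskip\noindent
{\bf Notation.} Throughout, $n\ge2$, $N=\{1,\dots,n\}$, and $\Delta=\{p\in\R^n_+:\sum_ip_i=1\}$. We write $e_i$ for the coordinate vectors, $\one_K$ for the indicator of a set $K$, and $\one=\one_N$. Two-element subsets of $N$ are called edges, and $b_{ij}=e_i-e_j$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The standard normal density and distribution function are $\varphi$ and $\Phi$.

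\section{The modulus of discrete choice prox-functions}

\subsection{Additive random utility models}

Alternative $i\in N$ has the utility $u_i+\epsilon_i$, where $u\in\R^n$ is deterministic and $\epsilon$ is random. The following assumption is in force everywhere. It is weaker than the hypotheses under which (\ref{eq:old}) is stated in \cite{mns}, since it asks for neither a joint density nor full support.

\begin{assumption}\label{ass:1}
The vector $\epsilon$ has finite mean. For $i\ne j$ the difference $\epsilon_i-\epsilon_j$ has a density with essential supremum $g_{ij}<\infty$.
\end{assumption}

For a nonempty menu $S\subseteq N$ put
\[
X_S(u)=\max_{i\in S}\,(u_i+\epsilon_i),\qquad E_S(u)=\E X_S(u),\qquad E=E_N.
\]
Ties have probability zero. Hence $E_S$ is continuously differentiable, and its gradient $P^S$ is the vector of choice probabilities from $S$. We write $P=P^N$ and note that
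\begin{equation}\label{eq:limit}
P^S(u)=\lim_{t\to\infty}P(u-t\one_{N\setminus S}).
\end{equation}
The conjugate $E^*(p)=\sup_u\{\la p,u\ra-E(u)\}$ is continuous on its domain $\Delta$; the proof of \cite[Theorem 1]{mns} uses only the finite mean. The prox-step $\max_{p\in\Delta}\{\la p,u\ra-E^*(p)\}$ is solved by $P(u)$. The duality between strong convexity and smoothness \cite[Theorem 5.26]{beck} gives
\[
\beta=\frac1L,\qquad L=\sup_{u\ne u'}\frac{\|P(u)-P(u')\|_1}{\|u-u'\|_\infty}.
\]

We call $u$ \emph{regular} if all the maps $P^S$ are differentiable at $u$. The next lemma restates \cite[Lemmas 3--5]{mns} without assuming that second derivatives exist everywhere. The switching argument in its proof is also used in \cite{bsf}.

\begin{lemma}[Hessian of $E$]\label{lem:hess}
Almost every $u$ is regular. At a regular point,
\[
H=\nabla^2E(u)=\sum_{i<j}w_{ij}\,b_{ij}b_{ij}^T,\qquad0\le w_{ij}=w_{ji}\le g_{ij}.
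\]
With suprema over regular points,
\begin{equation}\label{eq:cut}
L=4\sup_u\max_{K\subseteq N}\sum_{i\in K,\,j\notin K}w_{ij}
\le4\sup_u\sum_{i<j}w_{ij}=2\sup_u\tr H.
\end{equation}
\end{lemma}

\begin{proof}
When $u$ moves to $u+v$, alternative $i$ can gain or lose the first place only if its order relative to some $j$ changes. Thus
\[
|P_i(u+v)-P_i(u)|\le\sum_{j\ne i}g_{ij}|v_i-v_j|,
\]
and likewise for every menu. Rademacher's theorem gives the first claim. At a regular point $H$ is symmetric, and $H\one=0$ because $P(u+t\one)=P(u)$. Since $P_i$ is nonincreasing in $u_j$ for $j\ne i$, we have $-g_{ij}\le H_{ij}\le0$. This gives the representation of $H$.

The Lipschitz constant $L$ is the supremum of $\max\{\la Hv,z\ra:\|v\|_\infty,\|z\|_\infty\le1\}$ over the regular points, as they have full measure. Since $H\succeq0$, the maximum is attained at some $z=v=\one_K-\one_{N\setminus K}$. This yields (\ref{eq:cut}).
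\end{proof}

\begin{remark}[Full support]\label{rem:support}
Our extremal examples may be degenerate, but this is inessential. Add to $\epsilon$ an independent normal vector with covariance $\delta^2I$. The new law has a positive density, and no $g_{ij}$ increases. The new choice probabilities are averages of shifts of $P$, and converge pointwise to $P$ as $\delta\to0$. So their Lipschitz constants are at most $L$ and converge to $L$.
\end{remark}

\subsection{Concavity of choice probabilities}

For $\rho<0$ a function $h\ge0$ is $\rho$-concave if $h^\rho$ is convex, where $0^\rho=\infty$. The cases $\rho=0$ and $\rho=-\infty$ mean log-concavity and quasi-concavity. We use the Borell--Brascamp--Lieb inequality \cite{borell,bl} in the following form.

\begin{lemma}[Marginals of $\rho$-concave functions]\label{lem:bbl}
Let $h(x,u)$ be $\rho$-concave on $\R^k\times\R^n$ and integrable in $x$, where $-1/k\le\rho\le0$. Then $u\mapsto\int h(x,u)\,dx$ is $\frac{\rho}{1+k\rho}$-concave. For $\rho=-1/k$ this means that it is quasi-concave.
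\end{lemma}

Our shape condition is the following.

\begin{assumption}\label{ass:2}
For every $i\in N$ the function $1/P_i:\R^n\to[1,\infty]$ is convex.
\end{assumption}

It holds, in particular, if all $P_i$ are log-concave.

\begin{example}[Admissible models]\label{ex:models}
The set of pairs $(\epsilon,u)$ for which $i$ is optimal is convex. By Lemma \ref{lem:bbl}, Assumption \ref{ass:2} therefore holds whenever $\epsilon$ has a $(-\frac1{n+1})$-concave density, as observed in \cite{cn}. Multivariate Student distributions with more than one degree of freedom are of this kind. In the same way, all $P_i$ are log-concave if $\epsilon$ is an affine image of a vector with a log-concave density. This covers Gaussian shocks, singular or not. Finally, in the nested logit with nests $N_\ell$ and parameters $\mu_\ell\in(0,1]$,
\[
\ln P_i(u)=\frac{u_i}{\mu_\ell}-(1-\mu_\ell)\ln\sum_{j\in N_\ell}e^{u_j/\mu_\ell}-E(u)+\mathrm{const},\qquad i\in N_\ell,
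\]
is concave.
\end{example}

\subsection{Estimates of the modulus}

\subsubsection{Spanning trees}\label{sec:tree}

Estimate (\ref{eq:old}) results from inserting $w_{ij}\le g_{ij}$ into (\ref{eq:cut}). To improve it, we view the $w_{ij}$ as the conductances of an electrical network. We show that $g_{ij}$ bounds the effective conductance of the whole network between $i$ and $j$. The main step compares two menus which differ by one alternative.

\begin{lemma}[Adding an alternative]\label{lem:add}
Let Assumption \ref{ass:2} hold, let $u$ be regular, and let $k\in S\subseteq N$ with $|S|\ge2$. For every $v\in\R^n$ there is $t\in\R$ such that $z=v+te_k$ satisfies
\[
\la\nabla^2E_S(u)z,z\ra\le\la\nabla^2E_{S\setminus\{k\}}(u)v,v\ra.
\]
\end{lemma}

\begin{proof}
Let $\Psi=E_S-E_{S\setminus\{k\}}\ge0$. For every $y\in\R^n$,
\[
\Psi(y)=\E\left(y_k+\epsilon_k-X_{S\setminus\{k\}}(y)\right)_+=\int_0^\infty P_k^S(y-se_k)\,ds.
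\]
By (\ref{eq:limit}), $P_k^S$ is $(-1)$-concave. So the integrand, extended by zero to $s<0$, is $(-1)$-concave in $(s,y)$. Lemma \ref{lem:bbl}, with one variable of integration, shows that $\Psi$ is quasi-concave.

Choose $t$ with $\la\nabla\Psi(u),z\ra=0$. This is possible if $\partial_k\Psi(u)=P_k^S(u)$ is positive. Otherwise the integral gives $\Psi(u)=0$, so $u$ minimizes $\Psi$, its gradient vanishes, and any $t$ will do. Now
\[
\Psi(u\pm\delta z)=\Psi(u)+\frac{\delta^2}2\la\nabla^2\Psi(u)z,z\ra+o(\delta^2).
\]
By quasi-concavity, the two values on the left cannot both exceed $\Psi(u)$. Hence $\la\nabla^2\Psi(u)z,z\ra\le0$. Since $E_{S\setminus\{k\}}$ does not depend on the $k$-th variable, its Hessian form takes the same value at $z$ and at $v$.
\end{proof}

For a set $A$ of edges let $r(A)$ be the largest number of edges of a forest in $A$. It equals the dimension of the span of $\{b_{ij}:\{i,j\}\in A\}$. We combine Lemma \ref{lem:add} with the trace argument behind Foster's theorem on effective resistances \cite{foster}.

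\begin{lemma}[Forest inequalities]\label{lem:forest}
Under Assumption \ref{ass:2}, at every regular point and for every set $A$ of edges,
\[
\sum_{\{i,j\}\in A}\frac{w_{ij}}{g_{ij}}\le r(A).
\]
\end{lemma}

\begin{proof}
Fix an edge $\{i,j\}$. Lemma \ref{lem:hess} for this menu gives $\la\nabla^2E_{\{i,j\}}(u)e_i,e_i\ra\le g_{ij}$. Starting from the vector $e_i$, add the remaining alternatives one by one and apply Lemma \ref{lem:add} each time. The coordinates $i$ and $j$ never change, so we arrive at a vector $v$ with
\[
\la b_{ij},v\ra=1,\qquad\la Hv,v\ra\le g_{ij}.
\]
Let $R$ be the square root of the pseudoinverse of $H$. If $w_{ij}>0$, then $b_{ij}$ is orthogonal to the kernel of $H$, so $b_{ij}=H^{1/2}Rb_{ij}$. The Cauchy--Schwarz inequality gives
\[
1=\la Rb_{ij},H^{1/2}v\ra^2\le\|Rb_{ij}\|_2^2\;g_{ij}.
\]
With $H_A=\sum_{\{i,j\}\in A}w_{ij}b_{ij}b_{ij}^T$ we obtain
\[
\sum_{\{i,j\}\in A}\frac{w_{ij}}{g_{ij}}\le\sum_{\{i,j\}\in A}w_{ij}\|Rb_{ij}\|_2^2=\tr(RH_AR).
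\]
Here $0\preceq RH_AR\preceq RHR\preceq I$, and $RH_AR$ has rank at most $r(A)$. So its trace is at most $r(A)$.
\end{proof}

We can now prove the first main result.

\begin{theorem}[Spanning tree bound]\label{th:tree}
Under Assumption \ref{ass:2}, the modulus of $E^*$ satisfies
\[
\beta\ge\frac1{4T(g)}\ge\frac1{4(n-1)\max_{i\ne j}g_{ij}},
\]
where $T(g)$ is the maximum weight of a spanning tree on $N$ with edge weights $g_{ij}$.
\end{theorem}

\begin{proof}
Let $A_t$ be the set of edges with $g_{ij}>t$. Scan the edges in order of decreasing weight, and keep each edge which closes no cycle. This is Kruskal's algorithm. It returns a maximum spanning tree $\mathcal T$ with $|\mathcal T\cap A_t|=r(A_t)$ for all $t$. By Lemma \ref{lem:forest}, at every regular point
\[
\sum_{i<j}w_{ij}=\int_0^\infty\sum_{\{i,j\}\in A_t}\frac{w_{ij}}{g_{ij}}\,dt
\le\int_0^\infty|\mathcal T\cap A_t|\,dt=T(g).
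\]
Now (\ref{eq:cut}) gives $L\le4T(g)$.
\end{proof}

For Gaussian shocks the numbers $1/g_{ij}$ form a metric on $N$. We show that Theorem \ref{th:tree} is exact for line metrics, and optimal within a factor of four for every metric.

\begin{theorem}[Sharpness]\label{th:sharp}
\begin{itemize}
\item[(i)] For all $c_1,\dots,c_{n-1}>0$ there are Gaussian shocks with $g_{i,i+1}=c_i$, $T(g)=\sum_ic_i$, and $\beta=1/(4T(g))$.
\item[(ii)] Let $(1/\bar g_{ij})_{i\ne j}$ be the distances of any metric on $N$. There are Gaussian shocks with $g_{ij}\le\bar g_{ij}$ for all $i\ne j$, and $\beta\le1/T(\bar g)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\epsilon_i=a_iZ$, where $Z$ is standard normal and $a_{i+1}-a_i=1/(\sqrt{2\pi}\,c_i)$. Then
\begin{equation}\label{eq:line}
\frac1{g_{ij}}=\sum_{k=i}^{j-1}\frac1{c_k},\qquad i<j.
\end{equation}
No edge $\{i,j\}$ is heavier than any edge of the path $i,i+1,\dots,j$. Hence the path $1,\dots,n$ is a maximum spanning tree. Put $t_i=(u_i-u_{i+1})/(a_{i+1}-a_i)$, $t_0=-\infty$, and $t_n=\infty$. On the open set where $t_1<\dots<t_{n-1}$ we have $P_i(u)=\Phi(t_i)-\Phi(t_{i-1})$, and so $w_{i,i+1}=c_ie^{-t_i^2/2}$. Take the odd indices for $K$ in (\ref{eq:cut}), and let $t_1,\dots,t_{n-1}$ tend to zero along regular points of this set. We get $L\ge4\sum_ic_i$. Theorem \ref{th:tree} gives the reverse inequality.

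(ii) Root a maximum spanning tree for the weights $\bar g$. At each vertex $k$, list the children $j_1,j_2,\dots$ by increasing distance from $k$. For $s\ge2$ replace the edge $\{k,j_s\}$ by $\{j_{s-1},j_s\}$. By the triangle inequality its length at most doubles. The new rooted tree has weight at least $T(\bar g)/2$, and each vertex has at most two children. At each vertex keep only the heaviest edge to a child. This leaves disjoint paths of total weight at least $T(\bar g)/4$. Join them into a single path, and relabel it as $1,\dots,n$. The model of (i) with $c_i=\bar g_{i,i+1}$ has $L\ge T(\bar g)$. It satisfies $g_{ij}\le\bar g_{ij}$ by (\ref{eq:line}) and the triangle inequality.
\end{proof}

\subsubsection{Winning margins}\label{sec:margin}

Theorem \ref{th:tree} describes the worst model with given pairwise data. A particular model can be much better: the standard logit has $\beta=1$ and $4T(g)=n-1$. We therefore look for a quantity which matches $\beta$ in every model.

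Let $Y(u)$ be the difference between the largest and the second largest of the utilities $u_i+\epsilon_i$. It has no atoms. For $\gamma\ge0$,
\begin{equation}\label{eq:surv}
\P(Y(u)>\gamma)=\sum_{i=1}^nP_i(u-\gamma e_i).
\end{equation}
Denote by $m(u)$ the smallest median of $Y(u)$, and put
\[
m=\inf_{u\in\R^n}m(u),\qquad\sigma(\gamma)=\inf_{u\in\R^n}\P(Y(u)>\gamma).
\]
The first two lemmas do not use Assumption \ref{ass:2}.

\begin{lemma}[Small margins]\label{lem:small}
For all $u\in\R^n$ and $\gamma\ge0$ we have $\P(Y(u)\le\gamma)\le L\gamma$.
\end{lemma}

\begin{proof}
Let $K\subseteq N$ and $v=\one_K-\one_{N\setminus K}$. With the convention $X_\emptyset=-\infty$,
\[
2\,\P\left(|X_K(u)-X_{N\setminus K}(u)|\le\gamma\right)
=\left\la v,P\left(u+\tfrac\gamma2v\right)-P\left(u-\tfrac\gamma2v\right)\right\ra\le L\gamma.
\]
Choose $K$ uniformly at random, independently of $\epsilon$. With probability $1/2$ it separates the two best alternatives, and then $|X_K(u)-X_{N\setminus K}(u)|=Y(u)$. So the average of the left-hand side is at least $\P(Y(u)\le\gamma)$.
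\end{proof}

Next we show that the mass in (\ref{eq:surv}) can be shared among the alternatives in any prescribed proportions.

\begin{lemma}[Balancing]\label{lem:kkm}
Let $\gamma\ge0$, and let $q\in\Delta$ have positive components. There is $u'\in\R^n$ with $P_i(u'-\gamma e_i)\ge\sigma(\gamma)q_i$ for all $i$.
\end{lemma}

\begin{proof}
We may assume $\sigma(\gamma)>0$. For $x\in\Delta$ put
\[
\psi_i(x)=\P\Big(x_ie^{\epsilon_i}>e^\gamma\max_{j\ne i}x_je^{\epsilon_j}\Big).
\]
For each $x\in\Delta$ the two sides are equal with probability zero, so $\psi_i$ is continuous. It vanishes where $x_i=0$. For positive $x$ we have $\psi_i(x)=P_i(\ln x-\gamma e_i)$. By (\ref{eq:surv}) and continuity, $\sum_i\psi_i\ge\sigma(\gamma)$ on $\Delta$. Consequently, every $x\in\Delta$ lies in the closed set $C_i=\{\psi_i\ge\sigma(\gamma)q_i\}$ for some $i$ with $x_i>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} states that closed sets with this covering property have a common point $x$. All $\psi_i(x)$ are positive, hence so are all $x_i$. Take $u'=\ln x$.
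\end{proof}

Concavity allows us to bound the Hessian at one point by the margins at any other point.

\begin{lemma}[Two-point inequality]\label{lem:two}
Let Assumption \ref{ass:2} hold. Let $u$ be regular, $p=P(u)$, and $H=\nabla^2E(u)$. Let $u'\in\R^n$ and $\gamma\ge0$ be such that all $r_i=P_i(u'-\gamma e_i)$ are positive. Then
\[
\gamma\tr H\le\sum_{i=1}^n\frac{p_i^2}{r_i}-1.
\]
If all $P_i$ are log-concave, then $\gamma\tr H\le\sum_ip_i\ln(p_i/r_i)$.
\end{lemma}

\begin{proof}
We have $\nabla P_i(u)=He_i$. Suppose $p_i>0$. At the point $u'-\gamma e_i$, the convex function $1/P_i$ lies above its tangent taken at $u$. After multiplication by $p_i^2$ this reads
\[
\gamma H_{ii}-\la He_i,u'-u\ra\le\frac{p_i^2}{r_i}-p_i.
\]
In the log-concave case, the tangent of $-\ln P_i$ gives the same inequality with $p_i\ln(p_i/r_i)$ on the right. If $p_i=0$, then $u$ minimizes $P_i$, so $He_i=0$ and both sides vanish. Now sum over $i$. The terms containing $u'-u$ cancel because $H\one=0$.
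\end{proof}

These lemmas give the second main result.

\begin{theorem}[Modulus and winning margin]\label{th:margin}
Under Assumption \ref{ass:2}, for all $\gamma\ge0$,
\begin{equation}\label{eq:sigma}
1-\frac\gamma\beta\le\sigma(\gamma)\le\left(1+\frac\gamma{2\beta}\right)^{-1}.
\end{equation}
In particular,
\[
\frac m2\le\beta\le2m.
\]
If all $P_i$ are log-concave, then $\sigma(\gamma)\le e^{-\gamma/(2\beta)}$ and $\beta\ge m/(2\ln2)$. The constants in both lower bounds for $\beta$ are best possible.
\end{theorem}

\begin{proof}
The left inequality in (\ref{eq:sigma}) is Lemma \ref{lem:small}. For the right one assume $\sigma(\gamma)>0$. Fix a regular $u$, and let $p=P(u)$ and $0<\delta<1$. Lemma \ref{lem:kkm} with $q=(1-\delta)p+\delta\one/n$ provides $u'$ such that the numbers $r_i=P_i(u'-\gamma e_i)$ are positive and at least $(1-\delta)\sigma(\gamma)p_i$. We apply Lemma \ref{lem:two} and let $\delta\to0$:
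\[
\gamma\tr H\le\frac1{\sigma(\gamma)}-1.
\]
In the log-concave case we get $\gamma\tr H\le-\ln\sigma(\gamma)$. By (\ref{eq:cut}), $\sup_u\tr H\ge1/(2\beta)$. This proves both upper bounds for $\sigma$.

For every $u$, Lemma \ref{lem:small} at $\gamma=m(u)$ gives $1/2\le m(u)/\beta$. Hence $\beta\le2m$. On the other hand, $\P(Y(u)>m)\ge\P(Y(u)>m(u))=1/2$ for every $u$. So $\sigma(m)\ge1/2$, and the upper bounds for $\sigma(m)$ give the lower bounds for $\beta$.

For sharpness let $n=2$ and $\epsilon_2=0$. Then $\beta=1/(4g_{12})$, and $m=m(0)$ if $\epsilon_1$ is symmetric and unimodal. The log-concave density $e^{-|x|}/2$ gives $\beta=1/2$ and $m=\ln2$. The density $\frac\nu2(1+|x|)^{-1-\nu}$ with $\nu>1$ is $(-\frac12)$-concave, so Assumption \ref{ass:2} holds by Lemma \ref{lem:bbl}. It gives $\beta=1/(2\nu)$ and $m=2^{1/\nu}-1$. Thus $\beta/m\to1/2$ as $\nu\to1$.
\end{proof}

The minimization which defines $m$ need not be convex. At the cost of a logarithm, it can be replaced by a convex program.

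\begin{corollary}[Convex program for the modulus]\label{cor:program}
Let all $P_i$ be log-concave, and let
\[
\Gamma=\sup\left\{\gamma\ge0:\ \exists\,u'\in\R^n\ \ \forall\,i\in N\quad\ln P_i(u'-\gamma e_i)\ge-\ln(2n)\right\}.
\]
Then $\gamma=\beta/2$ is feasible, and
\[
\frac\Gamma{2\ln(2n)}\le\beta\le2\Gamma.
\]
\end{corollary}

\begin{proof}
We have $\sigma(\beta/2)\ge1/2$ by (\ref{eq:sigma}). So $\beta/2$ is feasible by Lemma \ref{lem:kkm} with $q=\one/n$. For any feasible $\gamma$, Lemma \ref{lem:two} gives $\gamma\tr H\le\ln(2n)$ at all regular points. Now use (\ref{eq:cut}).
\end{proof}

For Gaussian shocks the choice probabilities can be eliminated. What remains is a second-order cone program which depends only on the covariance matrix.

\begin{corollary}[Probit with arbitrary covariance]\label{cor:probit}
Let $\epsilon_i=\la a_i,Z\ra$, where $a_1,\dots,a_n\in\R^k$ are distinct and $Z$ is a standard normal vector. Put
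\[
\omega=\max\Big\{\min_{i\ne j}\,\la a_i-a_j,y_i-y_j\ra:\ y_i\in\R^k,\ \|y_i\|_2\le1\Big\}.
\]
Then
\[
\frac\omega{4\sqrt{2\ln n}}\le\beta\le\omega\sqrt{2\ln n}.
\]
\end{corollary}

\begin{proof}
Let $y_1,\dots,y_n$ be optimal, let $u$ be regular, and let $C_i$ be the set of values of $Z$ at which $i$ wins. Shifting $Z$ by $ty_i$ has the same effect as adding $t\la a_j,y_i\ra$ to every $u_j$. We differentiate $\P(Z+ty_i\in C_i)$ at $t=0$ in these two ways:
\[
\sum_{j\ne i}w_{ij}\la a_i-a_j,y_i\ra=\E\left[\la y_i,Z\ra\one_{C_i}(Z)\right].
\]
Summation over $i$ gives $\omega\sum_{i<j}w_{ij}\le\E\max_i\la y_i,Z\ra\le\sqrt{2\ln n}$. The lower bound follows from (\ref{eq:cut}).

By Corollary \ref{cor:program}, there is $u'$ such that each polyhedron
\[
Q_i=\left\{z\in\R^k:\ u_i'-u_j'+\la a_i-a_j,z\ra\ge\beta/2\ \text{ for all }j\ne i\right\}
\]
has Gaussian measure at least $1/(2n)$. Let $z_i$ be the point of least norm in $Q_i$. If $z_i\ne0$, then $Q_i$ lies in a half-space of measure $1-\Phi(\|z_i\|_2)\le\frac12e^{-\|z_i\|_2^2/2}$. Hence $\|z_i\|_2\le\sqrt{2\ln n}$. Adding the defining inequalities for $z_i$ and $z_j$ gives $\la a_i-a_j,z_i-z_j\ra\ge\beta$. The vectors $z_i/\sqrt{2\ln n}$ therefore show that $\omega\ge\beta/\sqrt{2\ln n}$.
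\end{proof}

\subsubsection{Independent shocks}\label{sec:iid}

We now drop Assumption \ref{ass:2} and suppose that the shocks are independent with square integrable densities. The density $h_K$ of $X_K(u)$ is at most the sum of the densities of the $u_i+\epsilon_i$, $i\in K$. So it is square integrable as well.

\begin{lemma}[Representation of $L$]\label{lem:ind}
We have $L=4\sup\int h_Kh_{N\setminus K}$, where the supremum is over all $u\in\R^n$ and all nonempty proper subsets $K\subset N$.
\end{lemma}

\begin{proof}
The density of $X_{N\setminus K}(u)-X_K(u)$ is a convolution of two square integrable functions. It is therefore continuous, with value $\int h_Kh_{N\setminus K}$ at zero. For $v=\one_K-\one_{N\setminus K}$,
\[
\la v,P(u+tv)\ra=2\,\P\left(X_{N\setminus K}(u)-X_K(u)<2t\right)-1.
\]
The derivative at $t=0$ is $4\int h_Kh_{N\setminus K}$. It is at most $L$ for every $u$, and equals $\la Hv,v\ra$ at regular points. Now use (\ref{eq:cut}).
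\end{proof}

\begin{theorem}[Sharp constant for bounded densities]\label{th:bounded}
If the shocks are independent with densities bounded by $\bar f$, then
\[
\beta\ge\frac{n-1}{4\lfloor n^2/4\rfloor\,\bar f}.
\]
Equality holds for IID shocks which are uniform on $[0,1/\bar f]$.
\end{theorem}

\begin{proof}
Let $|K|=k$ and $l=n-k$. Put $\alpha_k(s)=k\bar f(1-\bar fs)^{k-1}$ on $[0,1/\bar f]$, and $\alpha_k=0$ elsewhere. If $X_K(u)$ lies in a Borel set $B$ of measure $|B|$, then so does some $u_i+\epsilon_i$ with $i\in K$. By independence,
\begin{equation}\label{eq:major}
\int_Bh_K\le1-(1-\bar f|B|)_+^k=\int_0^{|B|}\alpha_k.
\end{equation}
Let $\psi\ge0$ be integrable, with nonincreasing rearrangement $\psi^\downarrow$ on $[0,\infty)$. Taking $B=\{\psi>t\}$ and integrating over $t>0$ gives $\int h_K\psi\le\int\alpha_k\psi^\downarrow$. We apply this to $\psi=h_{N\setminus K}$. Its rearrangement satisfies (\ref{eq:major}) with $l$ in place of $k$, so the same argument applies to it with $\psi=\alpha_k=\alpha_k^\downarrow$. Hence
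\[
\int h_Kh_{N\setminus K}\le\int\alpha_kh_{N\setminus K}^\downarrow\le\int\alpha_k\alpha_l=\frac{kl\,\bar f}{n-1}.
\]
For uniform shocks and $u=0$ we have $h_K(x)=\alpha_k(1/\bar f-x)$, so equality holds. It remains to maximize over $k$ and use Lemma \ref{lem:ind}.
\end{proof}

For a fixed distribution, the dependence on $n$ is governed by the upper tail.

\begin{theorem}[Order of the modulus for IID shocks]\label{th:iid}
Let the shocks be IID with distribution function $F$ and square integrable density $f$. Put
\[
J(s)=\int_{\{1-F\le s\}}f(x)^2\,dx,\qquad\Lambda_n=\sup_{1/n\le s\le1}\frac{J(s)}{s^2}.
\]
Then
\[
\frac1{64\,\Lambda_n}\le\beta\le\frac{11}{\Lambda_n}.
\]
In particular, $\beta$ stays bounded away from zero as $n\to\infty$ if and only if $J(s)=O(s^2)$ as $s\to0$.
\end{theorem}

\begin{proof}
Since $J$ is nondecreasing, $\sqrt{J(s)}\le\sqrt{\Lambda_n}\,(s+1/n)$ on $[0,1]$. Fix $u$ and $K$. Put $s_i(x)=1-F(x-u_i)$ and $S=\sum_{i\in K}s_i$. Then
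\[
h_K(x)=\sum_{i\in K}f(x-u_i)\prod_{j\in K\setminus\{i\}}(1-s_j(x))
\le\min\{1,e^{1-S(x)}\}\sum_{i\in K}f(x-u_i).
\]
Consider the nonempty sets among $B_r=\{r-1\le S<r\}$, $r=1,2,\dots$, and let $s_{ir}=\sup_{B_r}s_i$. All $s_i$ are nonincreasing, so $\sum_{i\in K}s_{ir}\le r$. The triangle inequality in $L^2$ gives
\[
\|h_K\one_{B_r}\|_{L^2}\le\min\{1,e^{2-r}\}\sum_{i\in K}\sqrt{J(s_{ir})}
\le\min\{1,e^{2-r}\}\,(r+1)\sqrt{\Lambda_n}.
\]
Therefore
\[
\|h_K\|_{L^2}^2\le\Big(4+9+\sum_{r\ge3}(r+1)^2e^{4-2r}\Big)\Lambda_n\le16\Lambda_n.
\]
Lemma \ref{lem:ind} and the Cauchy--Schwarz inequality yield $L\le64\Lambda_n$.

Conversely, let $s\in[1/n,1]$ and $k=\max\{1,\lfloor1/(2s)\rfloor\}$. Then $2k\le n$ and $k\ge1/(4s)$. Moreover, $F^{2k-2}\ge1/e$ on $\{1-F\le s\}$. This is trivial for $k=1$, and otherwise follows from $(1-s)^{1/s-1}\ge1/e$. By (\ref{eq:limit}), the Lipschitz constant for a smaller menu is at most $L$. We apply Lemma \ref{lem:ind} to a menu of $2k$ alternatives, split into halves, at $u=0$:
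\[
L\ge4k^2\int f^2F^{2k-2}\ge\frac{J(s)}{4e\,s^2}\ge\frac{J(s)}{11s^2}.\qedhere
\]
\end{proof}

Independent shocks also show that our main results need a shape condition.

\begin{example}[A spike in the tail]\label{ex:spike}
Take IID shocks with the density
\[
f=(1-\eta)\varphi+\frac\eta\delta\one_{[a,a+\delta]}.
\]
All $g_{ij}$ equal $g=\int f^2$, and $g\sim\eta^2/\delta$ as $\delta\to0$. Lemma \ref{lem:ind} with $u=0$ and $|K|=\lfloor n/2\rfloor$ gives
\[
L\ge4\lfloor n^2/4\rfloor\int f^2F^{n-2}\ge4\lfloor n^2/4\rfloor\,\frac{\eta^2}\delta\,\big((1-\eta)\Phi(a)\big)^{n-2}.
\]
Choose $\eta$ small, $a$ large, and then $\delta$ small. The ratio $L/g$ comes arbitrarily close to $4\lfloor n^2/4\rfloor$, the largest value allowed by (\ref{eq:cut}). For $n\ge4$ this exceeds $4(n-1)$, so the conclusion of Theorem \ref{th:tree} fails.

Now fix $\eta$ with $(1-\eta)^n\ge3/4$, and let $\beta_0$ be the modulus for IID standard normal shocks. Condition on all shocks coming from the normal component. Lemma \ref{lem:small} gives $\P(Y(u)>\beta_0/4)\ge9/16$ for all $u$. Thus $m\ge\beta_0/4$, whereas $\beta\to0$ as $\delta\to0$. So the lower bound for $\beta$ in Theorem \ref{th:margin} fails with any constant.
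\end{example}

We close the section by comparing these results with earlier work.

\begin{remark}[Known estimates]\label{rem:lit}
Estimate (\ref{eq:old}) is the constant used for general models in the regret bounds of \cite{mm}. Brandt, S{\o}rensen and Fosgerau \cite{bsf} characterize local Lipschitz continuity of $P$ by switching probabilities. They also bound the probability of near ties, as in Lemma \ref{lem:small}, with a factor which grows with $n$. For generalized extreme value models, \cite{mns} gives estimates in terms of the generating function, and \cite{pricing} sharpens them for the nested logit. These use the special structure of the models and are not superseded here.

For independent shocks the order $1/\beta=O(n\bar f)$ already follows from the formula for the diagonal of the Hessian used in \cite{lt}. The contribution of Theorem \ref{th:bounded} is the exact constant. A hazard rate bounded by $\kappa$ is known to give a dimension-free estimate \cite{alt}. It implies $J(s)\le\kappa s^2/2$, and Theorem \ref{th:iid} replaces it by a necessary and sufficient condition.

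Gaussian integration by parts, as in the first half of the proof of Corollary \ref{cor:probit}, was used for IID normal shocks in \cite{alst}. Belloni, Fang and Shen \cite{bfs} bound the concentration of $X_K-X_{N\setminus K}$ for Gaussian shocks under conditions on the covariance. For unit variances and correlations at most $\bar\rho<1$, their result implies $1/\beta=O(\sqrt{\ln n}/(1-\bar\rho))$. Corollary \ref{cor:probit} recovers this with $y_i=a_i$, and it is two-sided for every covariance.
\end{remark}

\begin{remark}[Related ideas]
The matrix $H$ is the graph Laplacian familiar from semi-discrete optimal transport \cite{kmt}. Brascamp--Lieb type inequalities have been used there to bound such Hessians from below \cite{dm}, whereas we need bounds from above. For three alternatives, Lemma \ref{lem:add} is close to Busemann's inequality for sections of a convex body \cite{busemann}. The variable $Y(u)$ is the winner gap of smoothed analysis \cite{bv}.
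\end{remark}

\section{Economic application}\label{sec:app}

We return to the consumption cycle of \cite[Section 3]{mns}, written in terms of budget shares. Let $B_{ij}$ be the amount of quality $i\in N$, relative to its standard, which is obtained by spending the whole budget on good $j$. The consumer seeks shares $y$ which maximize $\min_i(By)_i$.

The cycle starts with the weights $p^0=P(0)$ on the qualities. In round $k$, the shares $y^k$ are concentrated on goods which maximize $(B^Tp^k)_j$. The weights are then updated by
\[
p^{k+1}=P\left(-\sqrt{k+1}\,B\bar y^k\right),
\]
where a bar denotes the average over the rounds $0,\dots,k$. For absolutely continuous shocks with full support, \cite[Theorem 5]{mns} bounds the duality gap by
\begin{equation}\label{eq:gap}
G_k=\max_j(B^T\bar p^k)_j-\min_i(B\bar y^k)_i\le\left(D+\frac{M^2}\beta\right)\frac1{\sqrt{k+1}},
\end{equation}
with $M=\max_{i,j}|B_{ij}|>0$ and $D=\E\max_i\epsilon_i-\min_i\E\epsilon_i$.

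\begin{corollary}[Consumption cycle]
Let $\epsilon$ be absolutely continuous with full support, and let Assumption \ref{ass:2} hold. Put $C=\min\{4T(g),2/m\}$. If the cycle is run with the shocks $\tau\epsilon$, where $\tau=M\sqrt{C/D}$, then
\[
G_k\le2M\sqrt{\frac{CD}{k+1}}.
\]
\end{corollary}

\begin{proof}
Theorems \ref{th:tree} and \ref{th:margin} give $1/\beta\le C$. Scaling the shocks by $\tau$ multiplies both $D$ and $\beta$ by $\tau$. So the bracket in (\ref{eq:gap}) is at most $\tau D+M^2C/\tau=2M\sqrt{CD}$.
\end{proof}

For example, let $\epsilon$ be a centered nondegenerate Gaussian vector with variances at most one, and let every $\epsilon_i-\epsilon_j$ have standard deviation at least $s$. Then $D\le\sqrt{2\ln n}$ and $T(g)\le(n-1)/(s\sqrt{2\pi})$. Whatever the correlations are, $G_k\le\theta$ as soon as
\[
k+1\ge\frac{16M^2}{s\,\theta^2}\,(n-1)\sqrt{\frac{\ln n}\pi}.
\]
The same computation with (\ref{eq:old}) has $n(n-1)/2$ in place of $n-1$.

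\begin{thebibliography}{99}

\bibitem{alst} J.~Abernethy, C.~Lee, A.~Sinha, A.~Tewari. Online linear optimization via smoothing. COLT 2014; arXiv:1405.6076.

\bibitem{alt} J.~Abernethy, C.~Lee, A.~Tewari. Fighting bandits with a new kind of smoothness. NIPS 2015; arXiv:1512.04152.

\bibitem{beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{bv} R.~Beier, B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.

\bibitem{bfs} A.~Belloni, E.~X.~Fang, S.~Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

\bibitem{borell} C.~Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6, 1975.

\bibitem{bsf} F.~Brandt, J.~R.-V.~S{\o}rensen, M.~Fosgerau. Locally Lipschitz demand and inverse demand in additive random utility models. arXiv:2612.24629.

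\bibitem{bl} H.~J.~Brascamp, E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{busemann} H.~Busemann. A theorem on convex bodies of the Brunn--Minkowski type. \emph{Proc. Nat. Acad. Sci. USA} 35, 1949.

\bibitem{cn} A.~Caplin, B.~Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. \emph{Econometrica} 59, 1991.

\bibitem{dm} A.~Delalande, Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 2023.

\bibitem{foster} R.~M.~Foster. The average impedance of an electrical network. In \emph{Reissner Anniversary Volume: Contributions to Applied Mechanics}, 1949.

\bibitem{kmt} J.~Kitagawa, Q.~M\'erigot, B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.} 21, 2019.

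\bibitem{kkm} B.~Knaster, C.~Kuratowski, S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.} 14, 1929.

\bibitem{lt} Z.~Li, A.~Tewari. Beyond the hazard rate: more perturbation algorithms for adversarial multi-armed bandits. arXiv:1702.05536.

\bibitem{mm} E.~Melo, D.~M\"uller. Discrete choice multi-armed bandits. arXiv:2310.00562.

\bibitem{mns} D.~M\"uller, Yu.~Nesterov, V.~Shikhman. Discrete choice prox-functions on the simplex. \emph{Math. Oper. Res.} 47, 2022. Statement numbers refer to arXiv:1909.05591.

\bibitem{pricing} D.~M\"uller, Yu.~Nesterov, V.~Shikhman. Dynamic pricing under nested logit demand. arXiv:2101.04486.

\end{thebibliography}

\end{document}
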